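# A One-Step Proof of Linear Convergence for Adaptive Fast Semi-Iterative Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive fast semi-iterative (AFSI) scheme of Tómasson, Ochs and Weickert is a heavy ball method that restarts when its momentum points uphill. Its authors state a linear convergence rate for $\mu$-strongly convex functions with $L$-Lipschitz gradient and step sizes in $(0,1/L)$. We give a short, self-contained proof. It compares the two standard quadratic bounds on the objective at one point between consecutive iterates, chosen so that the quadratic terms cancel. This yields the original rate with prefactor $1$ for all iterates that the scheme accepts. The trial point that is discarded at a restart obeys the same rate with prefactor $L/\mu+1/2$.

## 1 Introduction

Momentum is an inexpensive way to speed up gradient descent, but it complicates the convergence analysis. A step now depends on the history of the iteration, and it may increase the objective. For this reason, proofs usually follow several iterates at once or add a kinetic term to the objective.

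Tómasson, Ochs and Weickert [10] have equipped one such method with an adaptive restart and called the result AFSI. Their main theorem is a linear convergence rate within each cycle, for smooth strongly convex functions and step sizes below $1/L$.

In this paper we show that a single step suffices to prove it. The restart test at the beginning of the step says that the objective initially falls at least as steeply as along a gradient step. The test at its end says that the step has not passed the minimum along its line. Together they force a decrease that does not depend on the size of the momentum. This argument has three benefits: (i) it uses only the two standard quadratic bounds on the objective, with no Lyapunov function and no recursion over several steps; (ii) for the accepted iterates it gives the prefactor $1$ for every condition number, which [10] reports for $L/\mu\ge 25$; and (iii) for the step size $1/(2L)$ it lowers the iteration bound from order $(L/\mu)^2$ to order $(L/\mu)^{3/2}$.

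**Paper Organisation.** Section 2 recalls the scheme, and Section 3 discusses earlier analyses. The theorem and its complete proof are in Section 4. Section 5 treats discarded points and runs with several cycles, and Section 6 concludes.

## 2 Adaptive Fast Semi-Iterative Schemes

Throughout, $F:\mathbb R^N\to\mathbb R$ is differentiable, $\nabla F$ is $L$-Lipschitz, and $F-\frac\mu2\|\cdot\|^2$ is convex, where $L>\mu>0$. We write $F^*$ for the minimum value and $\kappa:=L/\mu$ for the condition number. For all $x,z\in\mathbb R^N$ we have

$$
\frac\mu2\|z-x\|^2\;\le\;F(z)-F(x)-\langle\nabla F(x),z-x\rangle\;\le\;\frac L2\|z-x\|^2 . \tag{1}
$$

The lower bound is the tangent inequality for $F-\frac\mu2\|\cdot\|^2$, and the upper bound follows by integrating $\nabla F$ from $x$ to $z$. Minimising the lower bound on $F(z)$ over $z$ gives

$$
\|\nabla F(x)\|^2\ge 2\mu\,\bigl(F(x)-F^*\bigr). \tag{2}
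$$

A cycle of AFSI starts from $x^{-1}:=x^0$. With a step size $\omega>0$, it runs the fast semi-iterative scheme of Hafner et al. [3]:

$$
x^{k+1}=x^k-\alpha_k\omega\,\nabla F(x^k)+(\alpha_k-1)(x^k-x^{k-1}),\qquad \alpha_k=\frac{4k+2}{2k+3}. \tag{3}
$$

Note that $\alpha_0=\frac23$, while $1<\alpha_k<2$ for $k\ge1$. The point $x^k$ is *accepted* if

$$
\langle\nabla F(x^k),\,x^k-x^{k-1}\rangle\le0, \tag{4}
$$

which holds trivially for $k=0$. The first point $x^k$ that violates (4) is *discarded*, and a new cycle starts from $x^{k-1}$. This is Algorithm 1 of [10]. As in the analysis there [10, Eqs. (12) and (14)], the iterates of a cycle are its accepted points.

## 3 Related Work

Theorem 1 of [10] states that for $\omega\in(0,1/L)$ the iterates of a cycle satisfy

$$
F(x^k)-F^*\le q^k\,C(\kappa)\,\bigl(F(x^0)-F^*\bigr),\qquad q:=\sqrt{\frac{\kappa}{2\mu\omega(1-L\omega)+\kappa}}, \tag{5}
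$$

where $C(\kappa)$ depends only on $\kappa$. The authors add that $C(\kappa)=1$ for $\kappa\ge25$. They describe their proof as a repeated application of (4) and defer it to a preprint version. That version was not available to us, so we cannot compare the two proofs line by line.

Adaptive restarts for Nesterov's method are due to O'Donoghue and Candès [6]. Bao et al. [1] use a Lyapunov sequence to prove linear convergence of the gradient-restarted method on strongly convex problems. For its continuous-time model, linear convergence can fail [2]. Closer to AFSI, Scagliotti and Colli Franzone [8] restart a frictionless heavy ball method by a rule that is designed to make each step as good as a gradient step. These works concern other iterations or other restart tests.

The closest predecessor of our argument comes from quasi-Newton methods. Jin, Jiang and Mokhtari [4, Lemma 3] show that a step $d$ found by exact line search satisfies

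$$
F(x)-F(x+d)\ge\frac{-\langle\nabla F(x),d\rangle}{1+\sqrt\kappa}. \tag{6}
$$

They combine the interpolation inequality of Taylor, Hendrickx and Glineur [9] with the inequalities of Young and Cauchy–Schwarz. Thus, the estimate (6) and its constant are not new. We observe that the restart test can replace the exact line search, and we obtain the estimate directly from (1). Comparing upper and lower bounds at an auxiliary point is a familiar device, which also underlies the proof of co-coercivity of the gradient [5, Theorem 2.1.5]. Turning a sufficient decrease into a linear rate by means of (2) goes back to Polyak [7]. Our proofs assume none of the results in this section.

## 4 Convergence Analysis

The following theorem is (5) with $C(\kappa)=1$.

**Theorem 1.** *Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, where $L>\mu>0$. Let $\omega\in(0,1/L)$, and let $q$ be as in (5). Then every accepted iterate $x^k$ of an AFSI cycle with starting point $x^0\in\mathbb R^N$ satisfies*

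$$
F(x^k)-F^*\le q^k\,\bigl(F(x^0)-F^*\bigr).
$$

*Proof.* Write $e_k:=F(x^k)-F^*$. Let $x^k$ and $x^{k+1}$ be accepted, and set $g:=\nabla F(x^k)$ and $d:=x^{k+1}-x^k$. The momentum term in (3) vanishes for $k=0$ and has a positive coefficient for $k\ge1$. Hence the test (4) at $x^k$ and at $x^{k+1}$ gives

$$
\langle g,d\rangle\le-\alpha_k\omega\|g\|^2
\qquad\text{and}\qquad
\langle\nabla F(x^{k+1}),d\rangle\le0 .
$$

For $s\in[0,1]$, consider the point $z:=x^k+sd=x^{k+1}-(1-s)d$. We use (1) to bound $F(z)$ from below around $x^{k+1}$ and from above around $x^k$:

$$
F(x^{k+1})+\frac\mu2(1-s)^2\|d\|^2\;\le\;F(z)\;\le\;F(x^k)-s\,\alpha_k\omega\|g\|^2+\frac L2s^2\|d\|^2 . \tag{7}
$$

For $s=1/(1+\sqrt\kappa)$ we have $\mu(1-s)^2=Ls^2$, so the terms with $\|d\|^2$ cancel. With (2) we obtain

$$
e_{k+1}\le\Bigl(1-\frac{2\alpha_k\,\mu\omega}{1+\sqrt\kappa}\Bigr)\,e_k . \tag{8}
$$

It remains to compare constants. Put $\delta:=\mu\omega(1-L\omega)/\kappa$, so that $q=(1+2\delta)^{-1/2}\ge1-\delta$ by Bernoulli's inequality. For $k\ge1$ we have $2\alpha_k/(1+\sqrt\kappa)\ge1/\kappa$, so the factor in (8) is at most $1-\delta$. For $k=0$ we have $d=-\frac23\omega g$, and (7) with $s=1$, followed by (2), gives

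$$
e_1\le\Bigl(1-\tfrac43\,\mu\omega\bigl(1-\tfrac13L\omega\bigr)\Bigr)e_0\le(1-\delta)\,e_0 .
$$

In both cases $e_{k+1}\le q\,e_k$, which proves the claim. $\square$

## 5 Behaviour at Restarts

The two supplements in this section are not needed for Theorem 1. Both use the fact that *the first step of a cycle is accepted whenever $\omega\le\frac{3}{2L}$*. Indeed, for $g=\nabla F(x^0)$ and $d=-\frac23\omega g$, Lipschitz continuity yields

$$
\langle\nabla F(x^1),d\rangle\le\langle g,d\rangle+L\|d\|^2=-\tfrac23\omega\bigl(1-\tfrac23L\omega\bigr)\|g\|^2\le0 . \tag{9}
$$

### 5.1 The Discarded Point

AFSI never continues from a discarded point. If one nevertheless counts this point as a member of its cycle, then (5) holds with $C(\kappa)=\kappa+\frac12$.

**Proposition 1.** *Under the assumptions of Theorem 1, let $x^{k+1}$ be the discarded point of a cycle. Then*

$$
F(x^{k+1})-F^*\le\bigl(\kappa+\tfrac12\bigr)\,q^{k+1}\bigl(F(x^0)-F^*\bigr).
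$$

*Proof.* By (9) we have $k\ge1$. Set $g:=\nabla F(x^k)$, $m:=x^k-x^{k-1}$, $h:=\alpha_k\omega\in(0,2/L)$ and $\beta:=\alpha_k-1\in(0,1)$. Then $x^{k+1}-x^k=\beta m-hg$ and $\langle g,m\rangle\le0$. With $e_j:=F(x^j)-F^*$ we get

$$
\begin{aligned}
e_{k+1}&\le e_k-h\bigl(1-\tfrac12Lh\bigr)\|g\|^2+\beta(1-Lh)\langle g,m\rangle+\tfrac L2\beta^2\|m\|^2\\
&\le e_k+\kappa\bigl(-\langle g,m\rangle+\tfrac\mu2\|m\|^2\bigr)\\
&\le e_k+\kappa\,(e_{k-1}-e_k)\;\le\;\kappa\,e_{k-1}.
\end{aligned}
$$

The first line is the upper bound in (1), the second uses $|\beta(1-Lh)|\le1\le\kappa$, and the third uses the lower bound in (1) with $x=x^k$ and $z=x^{k-1}$. Theorem 1 gives $e_{k-1}\le q^{k-1}e_0$. The claim follows, since $\kappa q^{-2}=\kappa+2\mu\omega(1-L\omega)\le\kappa+\frac12$. $\square$

### 5.2 Several Cycles

The derivation of (8) used no upper bound on $\omega$. Since this estimate concerns a single step, it also carries over from one cycle to the next.

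**Corollary 1.** *Let $F$ be as in Theorem 1, and let $\omega\in(0,\frac3{2L}]$. Run AFSI from $x^0$ for $n\ge1$ updates (3), counting the discarded ones, and let $\hat x$ be the last accepted point. Then*

$$
F(\hat x)-F^*\le\Bigl(1-\frac{4\mu\omega}{3(1+\sqrt\kappa)}\Bigr)^{\lceil n/2\rceil}\bigl(F(x^0)-F^*\bigr).
$$

*Proof.* Every update starts from the most recently accepted point. By (8) and $\alpha_k\ge\frac23$, an accepted update multiplies the error by at most $1-\frac{4\mu\omega}{3(1+\sqrt\kappa)}\in(0,1)$. By (9), the first update is accepted, and so is every update that follows a discarded one. Hence at least $\lceil n/2\rceil$ updates are accepted. $\square$

The rate $q$ is best for $\omega=\frac1{2L}$, where it corresponds to $O(\kappa^2\log\frac1\varepsilon)$ iterations for a relative error $\varepsilon$. For the same step size, Corollary 1 gives $O(\kappa^{3/2}\log\frac1\varepsilon)$.

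The range of step sizes in Corollary 1 cannot be enlarged. Take $F(x)=\frac12(Lx_1^2+\mu x_2^2)$, $x^0=(1,0)$ and $\omega>\frac3{2L}$. Then the first step passes the minimiser and is discarded, so the scheme returns to $x^0$ forever.

## 6 Conclusions and Future Work

For smooth strongly convex functions and step sizes below $1/L$, we have reduced the linear convergence of the accepted AFSI iterates to the single comparison (7). The resulting contraction (8) uses only the sign of the momentum coefficient. It therefore applies to any heavy ball method with positive step sizes, nonnegative momentum and the same restart rule.

The bound of order $\kappa^{3/2}$ is still weaker than the bound of order $\kappa$ for gradient descent, and we do not claim that it is sharp. It would be interesting to know whether the particular coefficients $\alpha_k$ lead to a better worst-case rate.
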